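# STABLE SETS IN SET OPTIMIZATION WITH NONTRANSITIVE DOMINATION STRUCTURES AND THE NUMBER OF JOB CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a transitivity condition on the domination structure, Ekeland's principle in set optimization provides a set which contains no worthwhile move and which every point reaches in one worthwhile move. We ask how many moves are needed without transitivity. We work in complete quasimetric spaces with uniformly equivalent forward and backward distances, assume a continuous objective and lower-semicontinuous preferences, and allow an arbitrarily small change of the cost factor. If the domination sets share a scalarization for which the objective is bounded from below, then two moves suffice. One move suffices for all such problems on a given space if and only if the space is locally compact. Without a common scalarization, three moves suffice for uniformly continuous objectives with totally bounded range, provided that the domination sets are proper and contain a fixed conic neighborhood of the cost direction.

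**Keywords.** Set optimization; Domination structures; Variational principles; Stable sets; Quasi-kernels; Changing jobs.

**Mathematics Subject Classification.** 49J53, 90C29, 05C20.

## 1. INTRODUCTION

Let $F:X\rightrightarrows Y$ act from a quasimetric space $(X,q)$ into a real linear space, let $k\in Y\setminus\{0\}$, and attach a domination set $\mathscr D(x)\subseteq Y$ to each $x\in X$. A move from $x$ to $u$ is *worthwhile at cost factor* $\lambda>0$ if

$$F(u)+\lambda q(x,u)k+\mathscr D(x)\supseteq F(x).\tag{1.1}$$

This is Kuroiwa's lower set-less relation [14], perturbed by the cost of moving and evaluated with the preferences held before the move. In the model of Bao and Soubeyran [4], $x$ is a city and $F(x)$ collects the vectors of pains of the jobs offered there.

The version of Ekeland's principle [9] in [4] rests on the transitivity condition

$$F(u)+\mathscr D(x)\supseteq F(x)\ \Longrightarrow\ \mathscr D(u)+\mathscr D(x)\subseteq\mathscr D(x).\tag{1.2}$$

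Its two conclusions, read for all starting points at once, describe a single set $K$, the set of traps. Every point has a worthwhile move into $K$, and no worthwhile move joins two distinct points of $K$. Thus $K$ is a stable set in the sense of von Neumann and Morgenstern [15].

Condition (1.2) is what compresses a whole career into one move. It also forbids the worker ever to accept a trade-off that he rejected earlier. Without it, traps may be out of reach of every finite career. This suggests the following question.

*If (1.2) is dropped, is there still a set with no worthwhile move inside it which every point reaches in a bounded number of worthwhile moves? What is the least bound?*

Principles of Ekeland type for set relations with a fixed cone are found in [11, 12], and for variable structures in [1, 2, 3, 7]. The versions for variable structures known to us either impose inclusions between domination sets, or state minimality for a set or a scalar functional fixed at the starting point. The principle in [13] covers nontransitive maps but does not bound the number of steps.

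Two other lines of work are close to the question. In game theory, the myopic stable set [6] of a compact state space is in general reached only asymptotically. In graph theory, Chvátal and Lovász [5] proved that every finite digraph has an independent set reached in two steps. This fails for infinite digraphs, although it persists for finite chromatic number or finite out-degrees [10]. One step suffices for digraphs without infinite paths [15], and under parity assumptions for digraphs that are finitely branching [17] or have countably many ends [8]. Digraphs of worthwhile moves typically have infinite paths, infinite cliques and uncountable out-degrees.

We assume that $X$ is complete, that its forward and backward distances are uniformly equivalent, that $F$ is continuous, and that preferences are lower-semicontinuous; see (H1)–(H3). Moves into $K$ must be worthwhile at a prescribed factor $\lambda<1$, as close to $1$ as we wish. Moves inside $K$ must fail to be worthwhile at every factor above $1$. The answers are as follows.

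| Additional hypothesis | Space | Moves needed in the worst case |
|---|---|---|
| Common scalarization, bounded below (H4) | locally compact | 1 |
| (H4) | any space that is not locally compact | exactly 2 |
| Uniform continuity and total boundedness (H5) | compact | at most 2, and 2 can occur |
| (H5) | arbitrary | at most 3 |

We do not know whether 3 can be lowered to 2 in the last line.

The main idea is to sort moves into bands according to their length, and to treat the even and the odd bands separately. Within one parity, a move is so much longer than all later ones together that an infinite career collapses into a single worthwhile move. Each parity therefore costs one move.

Section 2 fixes the terminology and records two facts on digraphs. Section 3 proves the theorems and gives the examples. Section 4 returns to changing jobs.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1. (quasimetrics).** A QUASIMETRIC on a nonempty set $X$ is a function $q:X\times X\to[0,\infty)$ which vanishes exactly on the diagonal and satisfies the triangle inequality. A sequence is FORWARD-CAUCHY if $\sup_j q(x_n,x_{n+j})\to0$. The space is FORWARD-COMPLETE if for each such sequence there is $x$ with $q(x_n,x)\to0$.

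Topological and metric terms refer to the metric $d(x,u):=\max\{q(x,u),q(u,x)\}$, for which $q$ is jointly continuous.

**Definition 2.2. (domination structures, [4]).** A map $\mathscr D:X\rightrightarrows Y$ is a DOMINATION STRUCTURE if $0\in\mathscr D(x)$ and $\mathscr D(x)+\mathscr D(x)\subseteq\mathscr D(x)$ for all $x$.

Throughout, $F$ has nonempty values and $\mathscr D(x)+[0,\infty)k\subseteq\mathscr D(x)$. We write $W_\lambda(x)$ for the set of all $u$ satisfying (1.1). It contains $x$ and shrinks as $\lambda$ grows.

**Definition 2.3. (gains, arcs and traps).** The GAIN of a move is

$$g(x,u):=\sup\{t\ge0:\ F(u)+tk+\mathscr D(x)\supseteq F(x)\}\in[0,\infty],$$

with $\sup\emptyset:=0$. We write $x\to_\lambda u$ if $x\ne u$ and $g(x,u)>\lambda q(x,u)$. Equivalently, $u\in W_\mu(x)\setminus\{x\}$ for some $\mu>\lambda$.

For $\lambda=1$ we write $x\to u$ and call $(x,u)$ an ARC. A PATH is a sequence $z_0\to z_1\to\cdots$, with repetitions allowed. A TRAP is a point from which no arc starts. The set of traps is denoted by $T$.

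**Definition 2.4. (stable sets).** A set $K\subseteq X$ is INTERNALLY STABLE if it contains no arc, that is, if $W_\mu(x)\cap K=\{x\}$ for all $x\in K$ and $\mu>1$. It is $(N,\lambda)$-STABLE if, in addition, for every $x_0\in X$ there are $x_1,\dots,x_N$ with $x_i\in W_\lambda(x_{i-1})$ and $x_N\in K$.

A *kernel* of a relation $B$ on a set $Z$ is a subset $K\subseteq Z$ such that, for all $x\in Z$,

$$x\in K\iff\text{there is no }u\in K\text{ with }(x,u)\in B.\tag{2.1}$$

**Lemma 2.1.** (cf. [15, §65]). *If $B$ has no infinite path in $Z$, then it has a kernel in $Z$. If $Z$ is closed in $X$ and $B$ is open in $X\times X$, this kernel is closed.*

*Proof.* Formula (2.1) defines $K$ by well-founded recursion. The set $Z\setminus K=Z\cap\bigcup_{u\in K}\{x:(x,u)\in B\}$ is relatively open. $\square$

Our lower bounds use a subdivision of the digraph of Yablo's paradox [18]; such subdivisions appear in [16]. Take vertices $h_0,h_1,\dots$ and give $h_n$ the *level* $3n$. For each pair $n<l$, join $h_n$ to $h_l$ by a directed path with $2(l-n)$ new interior vertices. These have the levels $3j+1,3j+2$ for $n\le j<l$, in increasing order. Call the resulting digraph $\Gamma$ and its vertex set $V$. Each edge raises the level by $1$ or $2$.

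**Lemma 2.2.** *For every $L\ge 0$, the restriction of $\Gamma$ to the levels at least $L$ has no kernel.*

*Proof.* Suppose that $K$ is a kernel. An interior vertex lies in $K$ exactly when its only successor does not. Hence the first interior vertex of the path from $h_n$ to $h_l$ lies in $K$ exactly when $h_l$ does. So, for $3n\ge L$, we have $h_n\in K$ if and only if $h_l\notin K$ for all $l>n$.

If $h_n\in K$, this gives both $h_{n+1}\notin K$ and $h_{n+1}\in K$. Thus no $h_n$ lies in $K$, which contradicts the same equivalence. $\square$

Finally, the Gerstewitz function of a set $A\subseteq Y$ and the associated marginal function are, as in [4],

$$\varphi_{k,A}(y):=\inf\{t\in\mathbb R:y\in tk-A\},\qquad m(x):=\inf_{y\in F(x)}\varphi_{k,A}(y).$$

## 3. VARIATIONAL PRINCIPLES WITHOUT TRANSITIVITY

We use three standing assumptions.

**(H1)** $(X,q)$ is forward-complete, and $q(x_n,u_n)\to0$ implies $q(u_n,x_n)\to0$.

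**(H2)** For every $\varepsilon>0$, each point of $X$ has a neighborhood $U$ such that

$$F(v)+\mathscr D(x)\supseteq F(u)+\varepsilon k\quad\text{for all }x\in X\tag{3.1}$$

whenever $u,v\in U$.

**(H3)** For every $u$, the function $g(\cdot,u)$ is lower-semicontinuous.

By (H1), forward-Cauchy sequences converge in $d$, and $d$ is complete. Each theorem uses one of two further conditions.

**(H4)** (common scalarization). There is $A\subseteq Y$ with $A+\mathscr D(x)\subseteq A$ for all $x$, such that $m$ is real-valued and bounded from below.

**(H5)** (uniform continuity and total boundedness). For every $\varepsilon>0$:

- (a) there is $\delta>0$ such that (3.1) holds whenever $d(u,v)<\delta$;
- (b) $X$ is a finite union of sets $E$ with $g\le\varepsilon$ on $E\times E$.

Condition (H4) is the scalarization hypothesis used in the proofs of [4], here imposed on all of $X$. It requires no inclusion between different domination sets. Condition (H5) allows cycles of worthwhile moves.

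We need five auxiliary results.

**Proposition 3.1.** *Assume (H1)–(H3).*

*(i) If $u,v$ satisfy (3.1), then $g(x,v)\ge g(x,u)-\varepsilon$ for all $x$. Each function $g(x,\cdot)$ is continuous, and each relation $\to_\lambda$ is open in $X\times X$.*

*(ii) Under (H4), $m$ is continuous, and $g(x,u)>0$ implies $m(u)+g(x,u)\le m(x)$. In particular $g(x,x)=0$, there are no cycles, and every infinite path converges.*

*Proof.* (i) If $F(x)\subseteq F(u)+tk+\mathscr D(x)$, then (3.1) gives $F(x)\subseteq F(v)+(t-\varepsilon)k+\mathscr D(x)$. This proves the inequality and the continuity. As the inequality is uniform in $x$, (H3) makes $g$ jointly lower-semicontinuous. Hence $\to_\lambda$ is open.

(ii) Since $A+\mathscr D(z)\subseteq A$, we have $\varphi_{k,A}(y+tk+e)\ge\varphi_{k,A}(y)+t$ for all $z\in X$, $e\in\mathscr D(z)$ and $t\in\mathbb R$. Hence $F(u)+tk+\mathscr D(z)\supseteq F(x)$ implies $m(u)+t\le m(x)$. This gives the inequality and, by (H2), the continuity of $m$. Along a path,

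$$\sum_jq(z_j,z_{j+1})\le m(z_0)-\inf m.$$

So there are no cycles, and infinite paths are forward-Cauchy. $\square$

In normed spaces, the hypotheses follow from familiar ones.

**Proposition 3.2.** *Let $Y$ be normed with closed unit ball $\mathbb B$. Suppose that:*

- *$F$ has bounded values and is continuous in the Hausdorff distance;*
- *for some $c>0$, we have $tk+ct\mathbb B\subseteq\mathscr D(x)$ for all $x\in X$ and $t>0$;*
- *for all $x\in X$ and $M,\eta>0$, we have $\mathscr D(x)\cap M\mathbb B\subseteq\mathscr D(x')+\eta\mathbb B$ for all $x'$ near $x$.*

*Then (H2) and (H3) hold. If, moreover, $F$ is uniformly continuous, $\bigcup_xF(x)$ is totally bounded and no $\mathscr D(x)$ equals $Y$, then (H5) holds.*

For $\dim Y<\infty$, the third condition is ordinary lower semicontinuity of $\mathscr D$.

*Proof.* The inclusion $F(u)\subseteq F(v)+c\varepsilon\mathbb B$ implies (3.1). This gives (H2), and also (H5)(a) when $F$ is uniformly continuous.

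An inclusion $F(x)\subseteq F(u)+tk+\mathscr D(x)$ uses only a bounded part of $\mathscr D(x)$. So, for $x'$ near $x$,

$$F(x')\subseteq F(u)+tk+\mathscr D(x')+c\varepsilon\mathbb B\subseteq F(u)+(t-\varepsilon)k+\mathscr D(x').$$

This proves (H3).

For (H5)(b), we first show that $g(x,x)=0$. Otherwise, iteration gives $F(x)\subseteq F(x)+ntk+\mathscr D(x)$ for some $t>0$ and all $n$. Thus $y_n-ntk\in\mathscr D(x)$ for a bounded sequence $(y_n)$. Any $y\in Y$ equals $(y_n-ntk)+(ntk+y-y_n)$, and the second term lies in $\mathscr D(x)$ for large $n$. Hence $\mathscr D(x)=Y$, a contradiction.

The nonempty subsets of a totally bounded set form a totally bounded family in the Hausdorff distance. So $X$ is a finite union of sets $E$ on which the values of $F$ are less than $c\varepsilon$ apart. For $x,u\in E$, (3.1) holds with $v=x$, and therefore $g(x,u)\le g(x,x)+\varepsilon=\varepsilon$. $\square$

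The next result says that a long arc remains worthwhile when its endpoint is displaced slightly.

**Proposition 3.3.** *Assume (H1)–(H3) and let $0<\lambda<1$. There are $\frac1{10}$-Lipschitz functions $r_n:X\to(0,1]$, $n\ge0$, with $r_{n+1}\le r_n/10$ and*

$$x\to u,\quad d(x,u)>r_n(u),\quad d(u,v)\le5r_{n+1}(u)\quad\Longrightarrow\quad x\to_\lambda v.\tag{3.2}$$

*Under (H5)(a), the functions $r_n$ can be taken constant.*

*Proof.* Put $r_0\equiv1$ and suppose that $r_n$ is given. Call an open ball *good* if $g(x,v)>\lambda q(x,v)$ whenever $u,v$ lie in the ball, $x\to u$ and $d(x,u)>r_n(u)$.

Every point $z$ is the center of a good ball. Indeed, by (H1) there is $c>0$ such that $d(x,u)>r_n(z)/2$ implies $q(x,u)\ge c$. Put $\varepsilon:=(1-\lambda)c/2$. Take a ball about $z$ of diameter at most $\varepsilon$ on which (3.1) holds and $r_n>r_n(z)/2$. For $x,u,v$ as above,

$$g(x,v)\ge g(x,u)-\varepsilon>q(x,u)-\varepsilon\ge\lambda q(x,u)+\varepsilon\ge\lambda q(x,v).$$

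Let $\rho(z)$ be the supremum of the radii in $(0,1]$ of good balls about $z$. A ball contained in a good ball is good, so $\rho$ is $1$-Lipschitz. Set $r_{n+1}:=\frac1{10}\min\{r_n,\rho\}$. Then (3.2) follows, with $v\ne x$ because $d(u,v)<r_n(u)<d(x,u)$.

If (H5)(a) holds and $r_n$ is constant, the radius chosen above need not depend on $z$. We may then replace $\rho$ by $\inf\rho>0$. $\square$

Write $x\leadsto v$ if there is a sequence which starts at $x$, converges to $v$, and in which any two consecutive terms are equal or form an arc. The following proposition is the core of the paper.

**Proposition 3.4.** *Assume (H1)–(H3), and fix $\lambda$ and $(r_n)$ as in Proposition 3.3. Let $Z\subseteq X$ be closed. Suppose that for no $n$ is there an infinite path $(z_j)$ in $Z$ with $d(z_j,z_{j+1})>r_n(z_{j+1})$ for all $j$.*

*Then there is a closed internally stable set $K\subseteq Z$ such that every $x_0\in Z$ admits $x_1\in W_\lambda(x_0)$ and $x_2\in W_\lambda(x_1)\cap K$ with $x_0\leadsto x_1\leadsto x_2$.*

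*Proof.* With $r_{-1}:=+\infty$, define the bands

$$B_n:=\{(x,u):\ x\to u,\ \ r_n(u)<d(x,u)<2r_{n-1}(u)\},\qquad n\ge0.$$

They are open, and none has an infinite path in $Z$. Every arc $(x,u)$ lies in a band: take the least $n$ with $d(x,u)>r_n(u)$.

Fix a parity $e\in\{0,1\}$ and a closed set $Z'\subseteq Z$. Put $Z_{e-2}:=Z'$. For $n=e,e+2,\dots$, let $Z_n$ be the kernel of $B_n$ in $Z_{n-2}$. These sets are closed by Lemma 2.1. Their intersection $\Sigma_e(Z')$ is closed and contains no arc from a band of parity $e$.

*Claim. For each $x\in Z'$ there is $v\in\Sigma_e(Z')\cap W_\lambda(x)$ with $x\leadsto v$.*

If $x\in\Sigma_e(Z')$, take $v=x$. Otherwise $x\in Z_{n-2}\setminus Z_n$ for some $n$, and there is $u_0\in Z_n$ with $(x,u_0)\in B_n$. Choose successively $u_j\in Z_{n+2j}$ such that either $u_j=u_{j-1}$ or $(u_{j-1},u_j)\in B_{n+2j}$. Then

$$d(u_{j-1},u_j)\le2r_{n+2j-1}(u_j)\le2\cdot100^{1-j}\,r_{n+1}(u_j).\tag{3.3}$$

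Since $r_{n+1}\le1$, the sequence $(u_j)$ converges to some $v$, and $x\leadsto v$. As the sets $Z_{n+2j}$ are closed and decreasing, $v\in\Sigma_e(Z')$.

Put $R_J:=\max_{j\le J}d(u_0,u_j)$. Summing (3.3) and using the Lipschitz bound on $r_{n+1}$, we get

$$R_J\le3\big(r_{n+1}(u_0)+R_J/10\big).$$

Hence $d(u_0,v)\le5r_{n+1}(u_0)$. Now (3.2) gives $x\to_\lambda v$, and the claim is proved.

Set $K:=\Sigma_1(\Sigma_0(Z))$. It contains no arc from any band, so it is internally stable. Two applications of the claim give $x_1$ and $x_2$. $\square$

When compactness is available, we can pass to the limit in kernels of finite sets, much as in Richardson's theorem [17].

**Proposition 3.5.** *Assume (H1)–(H3). Let $Q\subseteq X$ contain no cycle. Suppose that, for each $x\in Q$, the set $\{u\in Q:x\to u\}$ lies in a compact subset of $Q$. Then there is an internally stable $K\subseteq Q$ which meets $W_\lambda(x)$ for all $x\in Q$ and $\lambda\in(0,1)$.*

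*Proof.* By Lemma 2.1, the relation $\to$ has a kernel $K_E$ in each finite set $E\subseteq Q$. For $x\in E$, choose $u_E(x)\in K_E$ with $u_E(x)=x$ or $x\to u_E(x)$. In both cases $g(x,u_E(x))\ge q(x,u_E(x))$.

Take an ultrafilter on the finite subsets of $Q$ which contains all the families $\{E:x\in E\}$, $x\in Q$. Along it, $u_E(x)$ converges to a point $\pi(x)\in Q$. By Proposition 3.1(i), $g(x,\pi(x))\ge q(x,\pi(x))$. Thus $\pi(x)\in W_\lambda(x)$ for every $\lambda<1$.

If $\pi(x)\to\pi(x')$, then openness gives $u_E(x)\to u_E(x')$ for some $E$, which is impossible in $K_E$. So $K:=\pi(Q)$ is as required. $\square$

We can now prove the main results.

**Theorem 3.1. (two-move principle).** *Assume (H1)–(H4) and let $0<\lambda<1$. There is a closed $(2,\lambda)$-stable set $K$. More precisely:*

*(i) for every $x_0\in X$ there are $x_1\in W_\lambda(x_0)$ and $x_*\in W_\lambda(x_1)\cap K$ with*

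$$m(x_*)+q(x_0,x_1)+q(x_1,x_*)\le m(x_0);$$

*(ii) for all distinct $x_*,x\in K$ and all $\mu>1$,*

$$F(x)+\mu q(x_*,x)k+\mathscr D(x_*)\not\supseteq F(x_*);$$

*(iii) $T\subseteq K$. If (1.2) holds on $X$, then $K=T$, and $x_*\in W_\lambda(x_0)$ in (i).*

*Proof.* By Proposition 3.1(ii), an infinite path $(z_j)$ converges to some $z$. Thus $d(z_j,z_{j+1})$ tends to $0$, while $r_n(z_{j+1})$ tends to $r_n(z)>0$. So Proposition 3.4 applies with $Z=X$, and its set $K$ satisfies (ii).

By Proposition 3.1(ii) again, $x\leadsto v$ implies $m(v)+q(x,v)\le m(x)$. This proves (i). For a trap $x$, the relation $x\leadsto v$ forces $v=x$, so $T\subseteq K$.

Assume (1.2). Composing the defining inclusions shows that the relation $u\in W_\lambda(x)$ is transitive, and that

$$g(x,w')\ge g(x,w)+g(w,w')$$

whenever both terms on the right are positive.

Let $x\to u\leadsto v$, and choose $\sigma>0$ with $g(x,u)\ge q(x,u)+\sigma$. By induction, $g(x,w)\ge q(x,w)+\sigma$ for every term $w$ of the sequence leading from $u$ to $v$. By continuity, the same holds for $w=v$. Since $g(x,x)=0$, we have $v\neq x$, and so $x\to v$.

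If some $x\in K$ had an arc $x\to u$, we would apply this twice to $u\leadsto u_1\leadsto u_2\in K$ and obtain $x\to u_2$. This contradicts (ii). Hence $K=T$. $\square$

**Theorem 3.2. (when one move suffices).** *Let $(X,q)$ satisfy (H1).*

*(a) If $X$ is locally compact, then every problem on $X$ satisfying (H2)–(H4) has a closed set which is $(1,\lambda)$-stable for all $\lambda\in(0,1)$.*

*(b) If $X$ is not locally compact, then some problem on $X$ satisfying (H2)–(H4) has no $(1,\lambda)$-stable set for any $\lambda>0$. One can take $Y=\ell_\infty$, a bounded and uniformly continuous single-valued objective, and domination sets which are intersections of two closed half-spaces.*

*Proof of (a).* Let $Z\subseteq X$ be nonempty and closed. By the scalar Ekeland principle, there is $z\in Z$ with

$$m(x)+\tfrac12q(z,x)\ge m(z)\quad\text{for all }x\in Z.$$

This is also Theorem 3.1(iii), applied to the continuous function $2m$ on $Z$. For $\varepsilon>0$, put

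$$P:=\{x\in Z:\ m(x)+q(z,x)<m(z)+\varepsilon\}.$$

This set contains $z$ and is relatively open in $Z$. On it $q(z,\cdot)<2\varepsilon$, so by (H1) we may fix $\varepsilon$ such that $P$ has compact closure. For $x\in P$, the closed set

$$C(x):=\{u\in Z:m(u)+q(x,u)\le m(x)\}$$

lies in $P$ by the triangle inequality. Hence it is compact. It contains every $u\in Z$ with $x\to u$.

Apply this construction by transfinite recursion to the closed sets $Z_\xi:=X\setminus\bigcup_{\zeta<\xi}P_\zeta$, until they become empty. We obtain a partition $(P_\xi)$ of $X$ with no arc from an earlier piece to a later one.

Suppose that sets $K_\zeta\subseteq P_\zeta$ have been defined for $\zeta<\xi$. Let $Q_\xi$ consist of the points of $P_\xi$ with no arc into $\bigcup_{\zeta<\xi}K_\zeta$. Having no such arc is a closed condition, so $C(x)\cap Q_\xi$ is compact for each $x\in Q_\xi$. Let $K_\xi\subseteq Q_\xi$ be given by Proposition 3.5.

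The set $K:=\bigcup_\xi K_\xi$ has no arc inside a piece, none to a later piece and none to an earlier piece. It meets $W_\lambda(x)$ for all $x\in X$ and $\lambda<1$. Since $\to$ is open, its closure has the same properties.

*Proof of (b).* We place $\Gamma$ near a point $z$ which has no compact neighborhood.

By completeness, no ball about $z$ is totally bounded. So we can choose successively infinite, uniformly separated sets $X_i\subseteq B(z,8^{-i})$, $i\ge0$, such that $\operatorname{dist}(z,X_i)>0$ and $X_{i+1}\subseteq B(z,\frac12\operatorname{dist}(z,X_i))$. Then choose $\delta_i\in(0,8^{-i})$ so that all the balls $B(v,2\delta_i)$, with $v\in X_i$ and $i\geq 0$, are pairwise disjoint.

Identify the vertices of $\Gamma$ of level $i$ with distinct points of $X_i$. For such a vertex $v$, put $a_v:=2^{-i}$ and

$$\beta_v:=\Big(1-\frac{d(\cdot,v)}{\delta_i}\Big)^+,\qquad\alpha_v:=\min\Big\{1,\Big(2-\frac{d(\cdot,v)}{\delta_i}\Big)^+\Big\},\qquad\gamma_v:=\beta_v+2\sum_w\beta_w,$$

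where $w$ runs over the successors of $v$ in $\Gamma$. At each point at most one $\alpha_v$ is nonzero, and $\alpha_v=1$ on $O_v:=\{\beta_v>0\}$.

Let $Y:=\ell_\infty(V\cup\{*,\circ\})$, and let $k$ be the constant function $1$. Define $F(x):=\{f(x)\}$ by

$$f_v:=-a_v\gamma_v,\qquad f_\circ:=0,\qquad f_*:=\sum_va_v^2\alpha_v(2-\beta_v),$$

and set

$$\psi_x(y):=y_\circ+\sum_va_v\alpha_v(x)(y_v-y_\circ),\qquad\mathscr D(x):=\{y:\ y_*\ge0,\ \psi_x(y)\ge0\}.$$

Truncation to finitely many levels shows that $f$ and $x\mapsto\psi_x\in Y^*$ are uniform limits of Lipschitz maps. Each $\psi_x$ is a convex combination of coordinates, so $\mathscr D(x)$ contains the positive cone. Also, $y\in\mathscr D(x)$ implies $y+\|\psi_x-\psi_{x'}\|\,\|y\|\,k\in\mathscr D(x')$. Thus Proposition 3.2 gives (H2) and (H3). Condition (H4) holds with $A=\{y:y_*\ge0\}$ and $m=f_*$.

For $x\in O_v$, we have $m(x)=a_v^2(2-\beta_v(x))$ and

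$$g(x,u)=\Big(\min\big\{m(x)-m(u),\ a_v^2(\gamma_v(u)-\beta_v(x))\big\}\Big)^+.\tag{3.4}$$

From now on, let $v$ have level $i\ge5$, and let $x\in O_v$. If $u$ lies in $O_v$, or in $O_w$ for a successor $w$ of $v$, then $q(x,u)\le4\cdot8^{-i}<a_v^2/4$. In the second case we also have $m(x)-m(u)\ge a_v^2-2a_w^2\ge a_v^2/2$. Therefore (3.4) yields

$$\beta_v(x)\le\tfrac34\ \Longrightarrow\ x\to v,\qquad\qquad2\beta_w(u)-\beta_v(x)\ge\tfrac14\ \Longrightarrow\ x\to u.\tag{3.5}$$

Suppose that $K$ is $(1,\lambda)$-stable for some $\lambda>0$. We make three observations.

1. *If $v\notin K$, then $\beta_w(u)>\frac12$ for some $u\in K$ and some successor $w$ of $v$.* Indeed, some $u\in K$ has $g(v,u)>0$, and then $\gamma_v(u)>1$ by (3.4).

2. *Every $x\in K\cap O_v$ satisfies $\beta_v(x)>\frac34$.* Otherwise $x\to v$, so $v\notin K$. The point $u\in K$ from the first observation then satisfies $x\to u$ by (3.5), a contradiction.

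3. *If $w$ is a successor of $v$, then $K$ does not meet both $O_v$ and $O_w$.* For $x\in K\cap O_v$ and $u\in K\cap O_w$, the second observation would give $2\beta_w(u)-\beta_v(x)>\frac12$, and so $x\to u$.

By the first and third observations, the vertices $v$ of level at least $5$ with $K\cap O_v\ne\emptyset$ form a kernel of the corresponding restriction of $\Gamma$. This contradicts Lemma 2.2. $\square$

On a suitable space, two criteria and pointed cones already force the second move.

**Example 3.1.** Let $X:=V\cup\{z\}$. Put $\tau_v:=2^{-i}$ for $v$ of level $i$, and $\tau_z:=0$. For $x\ne u$, define

$$q(x,u):=\max\{\tau_x,\tau_u\}^2\cdot\begin{cases}16/44&\text{if }x,u\text{ are adjacent in }\Gamma,\\17/44&\text{otherwise.}\end{cases}$$

To check the triangle inequality, let $x,u,w$ be distinct with $\tau_x\ge\tau_u$. If $w$ is not adjacent to $x$, then $q(x,w)\ge q(x,u)$. If it is adjacent, then $\tau_w\ge\tau_x/4$, and so

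$$q(x,w)+q(w,u)\ge\tfrac{16+1}{44}\,\tau_x^2\ge q(x,u).$$

A Cauchy sequence is eventually constant or tends to $z$. Thus $q$ is a complete metric.

In $Y=\mathbb R^2$, take $k=(0,1)$ and

$$F(x):=\{(\tau_x,\ \tau_x+\tau_x^2)\},\qquad\mathscr D(x):=\{y:\ y_2\ge(1+\tfrac34\tau_x)|y_1|\}.$$

Proposition 3.2 applies, and (H4) holds with $A=\{y:y_2\ge0\}$.

If $\tau_u\ge\tau_x$, then $g(x,u)=0$. If $\tau_u=\sigma\tau_x<\tau_x$, then

$$g(x,u)=\tau_x^2(1-\sigma)(\sigma+\tfrac14).$$

This equals $\frac38\tau_x^2$ for $\sigma\in\{\frac12,\frac14\}$, and is smaller for the other possible values of $\sigma$. Since $\frac{16}{44}<\frac38=\frac{33}{34}\cdot\frac{17}{44}$, the arcs are exactly the edges of $\Gamma$. For $\frac{33}{34}<\lambda<1$, so are the worthwhile moves between distinct points.

By Lemma 2.2, there is no $(1,\lambda)$-stable set for these $\lambda$. Moreover $T=\{z\}$, and no finite sequence of worthwhile moves leads from $V$ to $z$. So $K$ cannot be replaced by $T$ in Theorem 3.1, however many moves are allowed.

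We now give up the common scalarization.

**Theorem 3.3. (three-move principle).** *Assume (H1)–(H3) and (H5), and let $0<\lambda<1$. There is a closed $(3,\lambda)$-stable set. If $X$ is compact, there is a closed $(2,\lambda)$-stable set.*

*Proof.* We spend one move to reach a closed set in which the steps of every infinite path tend to zero. The construction applies the greedy removal of [5, 10] at all scales.

Take the constants $r_n$ of Proposition 3.3. By (H1) and (H5)(b), for each $n\ge1$ there is a finite cover of $X$ by sets $E$ such that

$$x,u\in E,\quad x\to_\lambda u\quad\Longrightarrow\quad d(x,u)<r_n.$$

List the members of these covers as $E_1,E_2,\dots$, one cover after another. Let $n(j)$ be the index of the cover to which $E_j$ belongs.

Put $U_0:=X$. Given $U_{j-1}$, let $S_j$ be a maximal subset of $E_j\cap U_{j-1}$ with mutual distances at least $r_{n(j)}$, and set

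$$U_j:=\{x\in U_{j-1}:\ \text{there is no }v\in S_j\text{ with }x\to_\lambda v\}.$$

The sets $S_j$ and $U_j$ are closed, and $S_j\subseteq U_j$ by the choice of $E_j$. Hence

$$Z:=\bigcap_{j\ge1}\big(S_1\cup\dots\cup S_{j-1}\cup U_j\big)$$

is closed and contains every $S_j$. A point $x\notin Z$ lies outside some $U_j$. So $x\to_\lambda v$ for some $v\in Z$.

Let $(z_i)_{i\ge0}$ be an infinite path in $Z$. We show by induction on $j$ that

$$z_i\in U_j\setminus(S_1\cup\dots\cup S_j)\quad\text{for all }i\ge j.$$

This is trivial for $j=0$. If it holds for $j-1$, the definition of $Z$ gives $z_i\in U_j$ for $i\ge j-1$. As $z_i\to_\lambda z_{i+1}$, we get $z_{i+1}\notin S_j$, which completes the induction.

Fix $n$, and let $j$ be the last index with $n(j)=n+1$. Let $i\ge j$. The point $z_{i+1}$ lies in $E_l\cap U_{l-1}$ for some $l\le j$ with $n(l)=n+1$. By maximality, it is within $r_{n+1}$ of some $v\in S_l$. If $d(z_i,z_{i+1})>r_n$, then (3.2) gives $z_i\to_\lambda v$, contrary to $z_i\in U_l$. Thus $d(z_i,z_{i+1})\le r_n$ for all $i\ge j$.

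Proposition 3.4 therefore applies to $Z$ and supplies two further moves. We have also shown that $Z$ contains no cycle. So, if $X$ is compact, Proposition 3.5 applies to $Q=Z$ and supplies a single further move. The closure of the resulting set is still internally stable. $\square$

**Remark 3.1. (on the hypotheses).** (a) The bound 2 for compact spaces is attained. Take $X=\mathbb Z/3\mathbb Z$ with the discrete metric, $Y=\mathbb R^3$, $k=(1,1,1)$, $F(i)=\{-2e_i\}$ and $\mathscr D(i)=\{y:y_{i+1}\ge0\}$. For $0<\lambda\le2$, the worthwhile moves form a directed triangle. There is no trap and no $(1,\lambda)$-stable set.

(b) Total boundedness of the range cannot be weakened to boundedness. Take $X=\mathbb N$ with the discrete metric, $Y=\ell_\infty$, $k=\mathbf 1$, $F(n)=\{2\cdot\mathbf 1_{[n,\infty)}\}$ and $\mathscr D(n)=\{y:y_n\ge0\}$. Then $g(n,l)=2$ for $l>n$, and $g(n,l)=0$ otherwise. An internally stable set has at most one point, and larger points never reach it.

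(c) Under our hypotheses, the two requirements on $K$ cannot be imposed with $W_1$ in both. Take $X=[0,1]$, $Y=\mathbb R$, $k=1$, $\mathscr D\equiv[0,\infty)$, $F(0)=(0,\infty)$ and $F(x)=[x,\infty)$ for $x>0$. Then $W_1(x)=(0,x]$ for $x>0$. A set with no $W_1$-move between distinct points has at most one positive point, and sufficiently small positive points never reach it.

**Remark 3.2. (relation to earlier results).** (a) By Theorem 3.1(iii), our result reduces under (1.2) to the conclusion of [4, Theorem 3.1], up to the arbitrarily small change of the cost factor. It does not contain that theorem, which admits weaker assumptions on $q$ and on the continuity of $F$. The new point is a bound on the number of moves with no inclusion between domination sets.

(b) The two steps in the theorem of Chvátal and Lovász are caused by cycles, since a finite acyclic digraph needs only one. Under (H4) there are no cycles. Theorem 3.2 shows that the second move is then caused by the failure of local compactness.

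## 4. APPLICATION TO CHANGING JOBS

**4.1. A worker whose priorities change.** Let $(X,q)$ be a space of cities satisfying (H1). This includes the asymmetric cost $\rho_+(u-x)^++\rho_-(x-u)^+$, with $\rho_\pm>0$, used in [4] for starting and stopping activities. It also includes the integral of this cost over a continuum of activities. In that case $X$ is the positive cone of $L^1(0,1)$, which is not locally compact.

Let $J$ be a nonempty compact metric space of jobs, and let $f:J\times X\to\mathbb R^p_+$ be a continuous vector of pains. In city $x$, the worker uses probability vectors $w_1(x),\dots,w_s(x)\in\mathbb R^p$ as weights, and these depend continuously on $x$. Put

$$F(x):=f(J,x),\qquad k:=(1,\dots,1),\qquad\mathscr D(x):=\{y:\langle w_i(x),y\rangle\ge0\text{ for all }i\}.$$

Then $u\in W_\lambda(x)$ means that every job in $x$ is matched by a job in $u$ which is at least as good for all the current weights, moving costs included. This is the robust worthwhile move of [4]. For $s=1$, condition (1.2) would force the weights to stay the same after every worthwhile move.

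**4.2. The length of a career plan.**

**Corollary 4.1.** *In this model, let $0<\lambda<1$.*

*(a) If some fixed vector $w$ lies in the convex hull of $w_1(x),\dots,w_s(x)$ for every $x$, then there is a closed $(2,\lambda)$-stable set of cities. If $X$ is also locally compact, there is a closed $(1,\lambda)$-stable set.*

*(b) If $f$ is bounded and uniformly continuous, then there is a closed $(3,\lambda)$-stable set of cities, with no further condition on the weights.*

*Proof.* We check Proposition 3.2 with the maximum norm. Since $J$ is compact, $F$ has bounded values and is Hausdorff-continuous. Each $\mathscr D(x)$ contains $\mathbb R^p_+$ and omits $-k$. If $y\in\mathscr D(x)$, then

$$y+\|y\|_\infty\max_i\|w_i(x)-w_i(x')\|_1\,k\in\mathscr D(x').$$

So (H2) and (H3) hold, and (H5) holds in case (b). In case (a), (H4) holds with $A=\{y:\langle w,y\rangle\ge0\}$ and $m(x)=\min_{j\in J}\langle w,f(j,x)\rangle\ge0$. Theorems 3.1–3.3 now apply. $\square$

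The stable set $K$ is a list of cities in which to settle. From any city, a plan of at most two robust worthwhile moves, or three in case (b), leads to the list.

A city $x_*\in K$ need not be a trap, because some city $u\notin K$ may tempt its resident. Suppose, however, that he expects to adopt the priorities of $u$ and then follow the plan that starts there. He would end in $K$ again. By his present priorities, no other city of $K$ offers a gain exceeding even the direct cost of getting there.
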